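# A ONE-LAYER PROOF OF THE CONDITION-NUMBER BOUNDS FOR MODIFIED INCOMPLETE CHOLESKY ON MODEL GRIDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the condition-number bounds of Bern, Gilbert, Hendrickson, Nguyen, and Toledo for modified incomplete-Cholesky preconditioners. The bounds concern the unperturbed, no-fill factorization of a unit-weight grid Laplacian with $n$ unknowns and nonnegative row sums, in the natural ordering. They are $2\sqrt n-2$ on a square grid, and $3\sqrt[3]n-3$ on a cubic grid whose row sums are at least 1 inside its three far faces. The original proofs divide each edge among supporting subgraphs according to position-dependent weights. Ours needs no weights and treats both dimensions at once: it shows that the preconditioner dominates every single layer of edges, and then takes the heaviest layer. For zero row sums, we also show that the constant 2 is asymptotically sharp on the square, and that the condition number on the cube is $\Theta(n^{2/3})$.

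## 1. Introduction.

This paper revisits the analysis of modified incomplete-Cholesky (MICC) preconditioners for the discrete Laplacian. Dupont, Kendall, and Rachford [5] and Gustafsson [8] proved that these preconditioners reduce the condition number from $O(h^{-2})$ to $O(h^{-1})$ for mesh width $h$, provided that the diagonal is first perturbed. Beauwens [2, 3] later obtained bounds that need no perturbation. Bern, Gilbert, Hendrickson, Nguyen, and Toledo [4] used support graphs to prove explicit bounds for the unperturbed factorization, including the singular Neumann problem in two dimensions. These bounds, Theorems 6.1–6.4 of [4], are the main original result of that paper.

Our goal is to prove those four theorems, with the same constants, by a simpler argument.

The idea is as follows. The edges of the grid fall into $N$ layers, which run perpendicular to its main diagonal. The preconditioner $B$ is the matrix $A$ minus the discarded fill. Each level of fill lies between two layers, and *either one of them alone* can pay for it. Fix a layer, and charge each level of fill to the adjacent layer on the side away from the fixed one. No layer is charged twice, and the fixed layer is not charged at all. Hence $B$ dominates every layer. Since $A$ is the sum of $N$ layers and a nonnegative diagonal, $NB$ dominates $A$.

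The proof occupies §2 and §3 and quotes no outside result. In §4 we examine how tight the bounds are, and §5 concludes.

### 1.1. A Summary of the Results.

Theorem 3.1 gives the bound $d(m-1)$ for a $d$-dimensional grid of side $m$, under one condition on the row sums. The condition is vacuous in two dimensions, and in three dimensions it includes the cases treated in [4]. We do not consider the separate one-dimensional multilevel bound in §7 of [4].

The closest earlier proof, and the simplest one known to us, is that of [4]. We take two ingredients from it. One is that a fill edge can be supported from either side. The other is the comparison of a clique with a star, which [4] credits to Gremban and Miller [6] and which we obtain from Lagrange's identity. The proof in [4] uses both sides at once. It prescribes two families of fractional weights, computes the support that each fill edge receives, and checks that no interior or boundary edge is overdrawn. It does this once in each dimension, and it treats other boundary conditions by further arguments. We replace all of these steps by the choice of the largest of $N$ numbers.

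Other approaches have a different scope. The classical short estimate (see [1, Chapter 10]) bounds the condition number in terms of the strict diagonal dominance of the triangular factor. It gives nothing for zero row sums, where that dominance vanishes. Beauwens [3] removes the need for strictness through a general theory of "S/P consistent" orderings. That theory relates successors to predecessors, and it should be regarded as an earlier source of the two-sided viewpoint. We rely on the abstracts of [2, 3] and have not compared their constants with ours. Guattery [7] analyzes unmodified factorizations, and Lee and Min [9] analyze a relaxed factorization of the Neumann problem.

The results in §4 are supplementary and concern zero row sums only. On the square, the condition number is $2\sqrt n-O(n^{1/3})$. On the cube, it lies between $n^{2/3}/12$ and $4n^{2/3}$. For the cube, [4] announces an $O(n^{2/3})$ bound without proof and leaves open whether $O(n^{1/3})$ holds. Our lower bound shows that it does not.

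## 2. Basic Tools.

Let $d,m\ge2$. The grid has vertex set $\{1,\dots,m\}^d$, so $n=m^d$. We write $v\to w$ if $w$ is obtained by adding 1 to one coordinate of $v$. We then call $w$ a *successor* of $v$, and $v$ a *predecessor* of $w$. Let $q_v$ be the number of successors of $v$. The model problem is the symmetric matrix $A$ given by

$$x^TAx=\sum_{v\to w}(x_v-x_w)^2+\sum_v s_vx_v^2,\qquad s_v\ge0. \tag{2.1}$$

The $s_v$ are the row sums of $A$. They all vanish in the Neumann problem.

As in [4], $\kappa(B^{-1}A)$ denotes the ratio of the largest to the smallest $\lambda$ for which $Ax=\lambda Bx$ has a solution with $Bx\ne0$. If $B$ is positive semidefinite, each such $\lambda$ equals $x^TAx/x^TBx$.

The *level* of $v$ is $\sum_i(v_i-1)$. It ranges from $0$ to

$$N=d(m-1).$$

For $1\le k\le N$, *layer* $k$ consists of the edges between levels $k-1$ and $k$.

A *diagonal* is a pair $\{u,w\}$ of opposite corners of a unit square that lie on the same level. It has exactly one common predecessor, the coordinatewise minimum $u\wedge w$, and exactly one common successor, the coordinatewise maximum $u\vee w$. Conversely, any two successors of a vertex form a diagonal, and so do any two predecessors. Diagonals occur only on levels $1,\dots,N-1$.

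```
   level k-1        u∧w
                   /   \        layer k
   level k        u - - w
                   \   /        layer k+1
   level k+1        u∨w
```

FIG. 2.1. *A diagonal lies between two layers.*

### 2.1. The Fill Lemma: What the Factorization Discards.

We eliminate the vertices in the natural order, so each vertex comes before its successors. When $v$ is eliminated with pivot $p_v$, exact elimination would subtract $1/p_v$ from every entry of the $q_v$-by-$q_v$ block indexed by its successors. No two successors are adjacent, so MICC discards the off-diagonal updates. To preserve row sums, it subtracts the whole row total $q_v/p_v$ from the diagonal entry of each successor. The pivots and the preconditioner $B=LL^T$ are therefore given by

$$p_v=A_{vv}-\sum_{u\to v}\frac{q_u}{p_u},\qquad x^TBx=\sum_v\frac1{p_v}\Big(p_vx_v-\sum_{w:\,v\to w}x_w\Big)^2. \tag{2.2}$$

The next lemma records two standard facts. It shows in particular that only the last pivot can vanish, in which case its term in (2.2) is omitted.

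LEMMA 2.1 (Fill Lemma). *We have $p_v\ge q_v+s_v$ for every $v$, and*

$$x^T(A-B)x=\sum_{\text{diagonals }\{u,w\}}\frac{(x_u-x_w)^2}{p_{u\wedge w}}. \tag{2.3}$$

*Proof.* The entry $A_{vv}$ is $q_v+s_v$ plus the number of predecessors of $v$. By induction, each predecessor $u$ has $p_u\ge q_u\ge1$, so it removes at most 1 in (2.2). This proves the first claim.

Expanding (2.2) shows that the off-diagonal entries of $B$ are $-1$ on edges, $1/p_{u\wedge w}$ on diagonals $\{u,w\}$, and 0 elsewhere. It also gives $B_{vv}=p_v+\sum_{u\to v}1/p_u$, so $(A-B)_{vv}=\sum_{u\to v}(q_u-1)/p_u$. These are the entries required by (2.3). □

### 2.2. The Layer Lemma: Leaving One Layer Unused.

Given a vector $x$, let $a_k$ be the sum of $(x_v-x_w)^2$ over the edges of layer $k$. The following lemma contains the whole idea.

LEMMA 2.2 (Layer Lemma). *For every $x$ and every $t\in\{1,\dots,N\}$,*

$$\frac1d\sum_{\text{diagonals }\{u,w\}}(x_u-x_w)^2\ \le\ \sum_{k\ne t}a_k .$$

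*Proof.* Let $f_k$ be the part of the left side that comes from level $k$. For real numbers $z,y_1,\dots,y_q$ with $q\le d$,

$$\sum_{i<j}(y_i-y_j)^2=q\sum_i(y_i-z)^2-\Big(\sum_i(y_i-z)\Big)^2\le d\sum_i(y_i-z)^2 .$$

Apply this to the values of $x$ at a vertex of level $k-1$ and at its successors, and sum over that level. Each diagonal of level $k$ and each edge of layer $k$ appears exactly once, so $f_k\le a_k$. Doing the same with the vertices of level $k+1$ and their predecessors gives $f_k\le a_{k+1}$. Use the first bound for $k<t$ and the second for $k\ge t$:

$$f_1+\dots+f_{N-1}\le(a_1+\dots+a_{t-1})+(a_{t+1}+\dots+a_N).\qquad\square$$

## 3. Analysis of the Model Problems.

By the Fill Lemma, the discarded edges are the diagonals. If none of them weighs more than $1/d$, the Layer Lemma pays for all of them with one layer to spare.

THEOREM 3.1. *Let $A$ be the model problem (2.1), and let $B$ be its no-fill MICC preconditioner (2.2). Suppose that $q_v+s_v\ge d$ at every vertex with at least two successors. Then, with $N=d(m-1)$,*

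$$x^TBx\le x^TAx\le N\,x^TBx\qquad\text{for all }x.$$

*In particular, $\kappa(B^{-1}A)\le d(m-1)$.*

*Proof.* The left inequality follows from (2.3). For the right one, let $a_t$ be the largest of $a_1,\dots,a_N$. The hypothesis and Lemma 2.1 give $p_{u\wedge w}\ge d$ for every diagonal. By (2.3) and Lemma 2.2, $x^T(A-B)x\le\sum_{k\neq t}a_k$. Subtracting this from (2.1) yields

$$x^TBx\ \ge\ a_t+\sum_vs_vx_v^2\ \ge\ \frac1N\,x^TAx.\qquad\square$$

### 3.1. The 2-Dimensional Model Problem.

When $d=2$, a vertex with at least two successors has $q_v=d$, so the hypothesis always holds. We obtain Theorems 6.1 and 6.2 of [4].

COROLLARY 3.2. *On a $\sqrt n$-by-$\sqrt n$ grid with arbitrary nonnegative row sums, and in particular for the Neumann problem, $\kappa(B^{-1}A)\le2\sqrt n-2$.*

### 3.2. The 3-Dimensional Model Problem.

When $d=3$, the hypothesis constrains only the vertices with $q_v=2$. These are the vertices with exactly one coordinate equal to $m$. The following statement contains Theorems 6.3 and 6.4 of [4], in which those vertices have row sum 1. It also covers the Dirichlet problem.

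COROLLARY 3.3. *On a cubic grid with $n=m^3$ vertices, suppose that all row sums are nonnegative, and that they are at least 1 at the vertices with exactly one coordinate equal to $m$. Then $\kappa(B^{-1}A)\le3\sqrt[3]n-3$.*

The Layer Lemma also explains the weights in [4]. As $t$ runs from 1 to $N$, the fill on level $k$ is charged $N-k$ times to layer $k$ and $k$ times to layer $k+1$. Dividing these counts by $N-1$ gives exactly the two families of weights used there, in both dimensions. The fractional splitting of [4] is thus a rescaled average of $N$ splittings that use whole layers. For a given $x$, one of them suffices.

## 4. Tightness of the Bounds.

This section is not needed for the proof above. We assume throughout that all row sums are zero. Induction in (2.2) then gives $p_v=q_v$, so

$$x^TBx=\sum_{v:\,q_v>0}q_v\,(x_v-\bar x_v)^2, \tag{4.1}$$

where $\bar x_v$ is the mean of $x$ over the successors of $v$. The null spaces of $A$ and $B$ both consist of the constant vectors. By (2.3), the quotient $x^TAx/x^TBx$ is at least 1, and it equals 1 when $x_v$ is the level of $v$. Hence $\kappa(B^{-1}A)$ is the maximum of this quotient over nonconstant $x$.

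### 4.1. The Neumann Problem in Two Dimensions.

The quotient is large for a vector that varies only across a narrow band around the main diagonal of the square.

THEOREM 4.1. *For $d=2$ and zero row sums, $\kappa(B^{-1}A)=2\sqrt n-O(n^{1/3})$.*

*Proof.* In view of Corollary 3.2, we need only a lower bound. Let $m\ge4$ and $b=\lceil m^{2/3}\rceil\le m-1$. Set $x_{(i,j)}=\phi(i-j)$, where

$$\phi(r+1)-\phi(r)=g_r=\max(b-|r|,0).$$

Then $G=\sum_r g_r^2\ge 2b^3/3$ and $\sum_r(g_r-g_{r-1})^2=2b$.

For $|r|<b$, at least $2(m-b)$ edges join the line $i-j=r$ to the line $i-j=r+1$. Thus $x^TAx\ge2(m-b)G$.

In (4.1), the vertices with one successor contribute each $g_r^2$ once. A vertex on the line $i-j=r$ with two successors contributes $(g_r-g_{r-1})^2/2$, and each line has at most $m$ vertices. Thus

$$x^TBx\le G+mb\le G\big(1+\tfrac32m^{-1/3}\big).$$

The quotient is therefore at least $2m-O(m^{2/3})$. □

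### 4.2. The Neumann Problem in Three Dimensions.

Call the three sets $\{v:v_i=m\}$ the *far faces*. With zero row sums, the diagonals in these faces weigh $1/2$ rather than $1/3$, so Theorem 3.1 does not apply. Its conclusion in fact fails for large $n$.

THEOREM 4.2. *For $d=3$ and zero row sums, $n^{2/3}/12\le\kappa(B^{-1}A)\le4n^{2/3}$.*

*Proof.* We start with the upper bound. A far face $F$ contains all successors of its vertices. Let $A_F$ and $B_F$ be the two-dimensional Neumann matrix and preconditioner on $F$. By (4.1), $x^TB_Fx$ is the sum of the terms of $x^TBx$ with $v\in F$. Each term belongs to at most two faces, so $\sum_Fx^TB_Fx\le2x^TBx$.

The excess weight $1/2-1/3$ on the diagonals in the far faces contributes to (2.3) the amount

$$E=\frac13\sum_Fx^T(A_F-B_F)x\le\frac23(2m-3)\,x^TBx,$$

where we used Theorem 3.1 on each face. Lemma 2.2 gives $x^T(A-B)x\le\sum_{k\ne t}a_k+E$, so for every $t$,

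$$a_t\le x^TBx+E\le\frac{4m-3}{3}\,x^TBx .$$

Summing over the $3m-3$ layers gives $\kappa(B^{-1}A)\le(m-1)(4m-3)\le4m^2$.

For the lower bound, let $M=m-1$ and use the coordinates $(\alpha,\beta,\gamma)=(m-v_1,m-v_2,m-v_3)$. A successor is obtained by lowering one positive coordinate by 1. Set $x_v=\alpha$ if $q_v\le1$, that is, on the three coordinate axes. At all other vertices set $x_v=\bar x_v$, working backward through the levels. Only the $\alpha$-axis contributes to (4.1), and $x^TBx=M$.

By backward induction, $x_v=0$ whenever $\alpha=0$. We claim that also $x_v\ge\alpha-\beta-\gamma$ everywhere. This is clear on the axes. At any other vertex there are at least two successors. At most one of them lowers $\alpha-\beta-\gamma$ by 1, and the others raise it by 1. Averaging therefore preserves the inequality, which proves the claim.

For $0\le j\le M$, there are $j+1$ grid lines in the $\alpha$ direction with $\beta+\gamma=j$. Along each one, $x$ goes from 0 to at least $M-j$ in $M$ steps. By the Cauchy–Schwarz inequality,

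$$x^TAx\ge\sum_{j=0}^M(j+1)\frac{(M-j)^2}{M}=\frac{(M+1)^2(M+2)}{12}.$$

Dividing by $x^TBx=M$ gives $\kappa(B^{-1}A)\ge m^2/12$. □

## 5. Conclusions.

The MICC bounds of [4] follow from one fact: under their hypotheses, the preconditioner dominates each layer of the grid. The numbers $2\sqrt n-2$ and $3\sqrt[3]n-3$ simply count the layers. For the Neumann problem on the square, this count is asymptotically the true condition number. On the cube, some condition on the row sums is necessary, because with zero row sums the condition number has order $n^{2/3}$.
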